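# Active Learning for Sparse Principal Components and Sparse Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating a $k$-sparse direction in $p$ dimensions when the learner chooses which coordinates of each sample to measure and pays for every scalar. The direction is either a principal component or the axis of a symmetric Gaussian mixture. For signal strength $\theta\le 1/2$, we prove that the number of scalar measurements necessary and sufficient for angular error $\varepsilon$ is of order
$$\frac{pk}{\theta^2}\Big(\log\min\{k,p/k\}+\frac1{\varepsilon^2}\Big).$$
When $k\le p^{1-\delta}$ for a fixed $\delta>0$, this rate is attained in time linear in the number of measurements. The statistical–computational gap of passive sparse PCA therefore disappears. Our main technical result is the logarithmic term in the lower bound, which holds for fully adaptive learners and even for weak recovery.

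## 1 Introduction

High-dimensional data often vary along a direction that involves only a few variables. A small group of genes may drive the variation in a set of tissue samples, or a few sensors may respond to a common source. Sparse principal component analysis (PCA) and sparse Gaussian mixtures are the standard models for such data. See [1–4] for sparse PCA and [5] for mixtures.

The theory of these models mostly concerns *passive* learners, which read all $p$ coordinates of every sample. For a $k$-sparse principal component of strength $\theta\le1$, a passive learner needs on the order of $pk\log(p/k)/(\theta^2\varepsilon^2)$ scalar measurements to reach error $\varepsilon$ [2, 3]. Known polynomial-time methods need at least order $pk^2/\theta^2$ when $k\le\sqrt p$, and reductions from planted clique indicate that the extra factor of about $k$ is unavoidable [6, 7]. When each assay or sensor reading has a price, it is natural to let earlier readings determine the later ones. We ask how many measurements such an *active* learner needs, and whether computational efficiency still raises that number.

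Active measurement is well understood for sparse means [8–11], where coordinates can be tested separately. Here, a measurement of one coordinate becomes more informative as other relevant coordinates are found. The closest work is by Castro, Lugosi and Savalle [12], who study the same measurement model for *detection*. For a spike with equal positive entries, they show that order $pk(\log\log(p/k))^2/\theta^2$ measurements suffice, and they give a lower bound of order $p/\theta^2$. In other query models, Rácz and Schiffer [13] find a planted clique by adaptive probing, and Thuot et al. [14] show that clustering has no computational gap when each item can be resampled. To our knowledge, the optimal rate for active estimation of a sparse direction has remained open.

Our algorithm maintains an *anchor*, which is a linear combination of coordinates already found to be relevant. It measures the anchor together with a random pool of candidates and discards those that show no correlation with it. A weak anchor makes each test expensive, but a small pool is then enough to double its strength. These two effects cancel, so each of the $O(\log k)$ doublings costs $O(pk/\theta^2)$ measurements.

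We prove that this algorithm is optimal up to a constant factor when $k\le p^{1-\delta}$, and we determine the optimal rate for all $2\le k\le p/8$. At constant accuracy and $k\le\sqrt p$, the algorithm improves on the known polynomial-time bounds by a factor of order $k/\log k$.

## 2 Sparse Spiked Models

Let $v\in\mathbb R^p$ be a unit vector with at most $k$ nonzero entries. Samples are independent copies of
$$X=\sqrt\theta\,g\,v+\xi,\qquad \xi\sim N(0,I_p),$$
where the scalar $g$ is independent of $\xi$. We make the following assumptions.

- **(A1)** Either $g\sim N(0,1)$, which gives sparse PCA, or $g$ is uniform on $\{-1,1\}$, which gives a sparse mixture.
- **(A2)** The parameters satisfy $0<\theta\le1/2$ and $2\le k\le p/8$, and are known to the learner.

In round $t$, the learner picks a set $A_t\subseteq[p]$ using its past observations and private randomness. It then sees the coordinates in $A_t$ of a fresh sample. The learner has *budget* $q$ if $\sum_t|A_t|\le q$ always holds.

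The output is a unit vector $\widehat v$. Let $q^*(\varepsilon)$ be the least budget with which some learner achieves
$$1-\langle\widehat v,v\rangle^2\le\varepsilon^2 \tag{1}$$
with probability at least $2/3$ for every $v$.

Throughout, $m=\min\{k,p/k\}$, and $N_i$ is the number of measurements of coordinate $i$. The vector $u_B$ equals $u$ on $B$ and zero elsewhere. The letters $c,C$ denote positive absolute constants that may change between uses.

## 3 Active Learning Algorithm

Section 3.1 gives the three stages of the algorithm. Section 3.2 describes the screening routine that all three use.

### 3.1 Algorithm Overview

The algorithm keeps a sparse unit vector $w$, the anchor, and a lower bound $a$ on $\langle w,v\rangle^2$. The routine $\mathsf{Screen}(\phi,\lambda,w)$ tests a random fraction $\phi$ of the coordinates at threshold $\lambda$. It returns the surviving coordinates and a vector $\widehat\mu$ of their scores.

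> **Algorithm 1: Active Estimation**
>
> 1. *Seed.* For each integer $j\ge0$ with $a_j=2^j/(2k)\le1$, run $\mathsf{Screen}$ without an anchor, using $\phi=\min\{1,64\cdot2^{j/2}a_j\}$ and $\lambda=\theta a_j/2$. Take the largest $j$ that has a survivor $i$, and set $w=e_i$ and $a=a_j/4$. Fail if there is none.
> 2. *Grow.* While $a\le1/32$:
>    - Run $\mathsf{Screen}(\phi,\lambda,w)$ with $\phi=\min\{1,512a\}$ and $\lambda^2=\theta^2a/(320k)$.
>    - If $0<\|\widehat\mu\|_0\le16\phi k$, put $w'=\widehat\mu/\|\widehat\mu\|$ and average $\langle w',X\rangle^2-1$ over $\lceil p/(k\theta^2a^2)\rceil$ new samples. If this average is at least $3\theta a$, set $w\gets w'$ and $a\gets2a$.
> 3. *Refine.* Run $\mathsf{Screen}(1,\lambda,w)$ with $\lambda^2=\theta^2\varepsilon^2/(3200k)$, and return $\widehat\mu/\|\widehat\mu\|$.

Step 1 is diagonal thresholding [1] on random subsets of coordinates, an idea used for detection in [12]. We use several scales because the entries of $v$ may have very different sizes. Steps 2 and 3 are truncated power iterations [15] that compute only some of the coordinates.

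### 3.2 Finding Active Coordinates

With an anchor, the score of coordinate $i$ is $Y_i=X_i\langle w,X\rangle-w_i$, with mean $\mu_i=\theta\langle w,v\rangle v_i$. Without one, it is $Y_i=X_i^2-1$, with mean $\mu_i=\theta v_i^2$, and we set $w=0$ below. The routine is a form of sequential thresholding [8, 9].

> **Algorithm 2: $\mathsf{Screen}(\phi,\lambda,w)$**
>
> - Put each coordinate in a pool $B$ independently with probability $\phi$. Set $A\gets B$, $n=\lceil256/\lambda^2\rceil$ and $d=\lceil\log_2(p/k)\rceil$.
> - For $l=0,\dots,d$: measure $A\cup\operatorname{supp}(w)$ on $2^ln$ samples, and remove from $A$ every $i$ whose average score has absolute value below $\lambda$.
> - Use $n$ more samples to compute the average score $\widehat\mu_i$ of each $i\in A$. Set $\widehat\mu_i=0$ elsewhere.

**Lemma 3.1.** *For $\lambda\le1$, Algorithm 2 has the following properties.*

1. *A pooled coordinate survives with probability at least $15/16$ if $|\mu_i|\ge2\lambda$, and at most $2^{-d^2/2}$ if $|\mu_i|\le\lambda/2$.*
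2. *$\mathbb E\|\widehat\mu\|_0\le2\phi k$ and $\mathbb E\|\widehat\mu-\mu_B\|^2\le5\phi k\lambda^2$.*
3. *The expected number of scalar measurements is at most $Cp(\phi+\|w\|_0/k)/\lambda^2$.*

The proof is in Appendix A.

## 4 Theoretical Analysis

Sections 4.1 and 4.2 give matching sufficient and necessary conditions on the budget. Section 4.3 compares them with passive learning. We assume (A1), (A2) and $0<\varepsilon\le1/4$ throughout.

### 4.1 Sufficient Conditions

**Theorem 4.1.** *(a) Let $\delta>0$, $k\le p^{1-\delta}$ and $p\ge p_0(\delta)$. Run Algorithm 1 with a hard limit of*
$$q=C\,pk\,\theta^{-2}(\log k+\varepsilon^{-2})$$
*measurements. It achieves (1) with probability at least $2/3$ and uses $O(q)$ arithmetic operations.*

*(b) For all $k$, we have $q^*(\varepsilon)\le C\,pk\,\theta^{-2}(\log m+\varepsilon^{-2})$.*

The proof is in Appendix B. For $k>\sqrt p$, part (b) obtains its anchor by exhaustive search.

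### 4.2 Necessary Conditions

The first lower bound accounts for the dependence on $\varepsilon$.

**Theorem 4.2.** *We have $q^*(\varepsilon)\ge c\,pk/(\theta^2\varepsilon^2)$.*

The proof, in Appendix C, removes one coordinate from the support and changes measure, as is done for sparse means in [10, 11]. That argument would remain valid if the learner were told the rest of the support, so it cannot capture the cost of building an anchor. The next theorem does.

**Theorem 4.3.** *There are absolute constants $c_0,m_0>0$ with the following property. Let $m\ge m_0$, and let $v=\mathbf 1_S/\sqrt k$ for a uniformly random $k$-set $S$. Every learner with budget $q\le c_0\,pk\,\theta^{-2}\log m$ satisfies*
$$\mathbb P\big(\langle\widehat v,v\rangle^2>9m^{-1/50}\big)\le 1/10 .$$

The proof, in Appendix D, has two parts. With $x$ support coordinates in hand, testing a new coordinate takes about $k^2/(\theta^2x)$ measurements. We first show that a small budget leaves some scale $x$ at which few coordinates are tested this thoroughly.

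We then show that the learner cannot pass this scale. To do so, it would have to select coordinates that correlate unusually well with the undiscovered part of $S$. A selection can do this for one possible support, but it is extremely unlikely to do so for many nearly disjoint supports at once. A high moment of a truncated likelihood ratio transfers this fact to the true support.

*Remark 4.1.* Truncated likelihood ratios are standard in passive detection [16]. Excluding many nearly disjoint configurations at once recalls [17], and our use of the chain rule follows the pattern of direct product arguments [18]. A logarithmic lower bound for PCA is known in the different model of matrix–vector queries [19].

### 4.3 Comparison to Passive Algorithms

When $m$ is bounded, Theorem 4.2 already covers the logarithmic term. The three theorems therefore give the optimal rate.

**Corollary 4.4.** *For both sparse PCA and sparse mixtures,*
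$$q^*(\varepsilon)\asymp\frac{pk}{\theta^2}\Big(\log\min\{k,p/k\}+\frac1{\varepsilon^2}\Big).$$
*For $k\le p^{1-\delta}$ and large $p$, Algorithm 1 attains this rate up to a factor that depends only on $\delta$.*

In the passive rate for PCA, the factor $\log(p/k)$ multiplies $\varepsilon^{-2}$. In the active rate, the logarithm is additive, and it does not involve $p$ when $k\le\sqrt p$.

*Remark 4.2.* There is no conflict with [6, 7]. Algorithm 1 touches at least order $k^2/\theta^2$ samples, but it reads few coordinates of most of them.

*Remark 4.3.* For $k\le p^{1-\delta}$, Step 1 alone distinguishes the model from pure noise with $O(pk/\theta^2)$ measurements. Estimation is therefore harder than detection by a factor of at least order $\log k$, whatever the computing power.

## 5 Conclusions

We have determined the number of scalar measurements needed to estimate a sparse principal component or mixture direction, and given a linear-time algorithm that attains it for $k\le p^{1-\delta}$.

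Two questions remain. First, when $k=p^{1-o(1)}$, our optimal procedure is not efficient, and a computational gap may survive there. Second, we have not treated strong signals or learners that adapt within a single sample.

## A Proof of Lemma 3.1

Every unit vector $u$ has $\mathbb E\langle u,X\rangle^4\le3(1+\theta)^2<8$, so all scores have variance at most $8$. Chebyshev's inequality gives two bounds.

- If $|\mu_i|\le\lambda/2$, then $i$ passes phase $l$ with probability at most $2^{-l}/8$.
- If $|\mu_i|\ge2\lambda$, then $i$ fails phase $l$ with probability at most $2^{-l}\lambda^2/(8\mu_i^2)$.

Multiplying the first bounds and summing the second proves part 1.

The same bounds show that a pooled coordinate outside the support survives with probability at most $k/p$. They also give $\mu_i^2\,\mathbb P(i\text{ is removed}\mid i\in B)\le4\lambda^2$ for every $i$. Each final average has variance at most $\lambda^2/32$. Part 2 follows.

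Coordinates outside the support cost $O(\phi pn\sum_l2^l8^{-l})$ in expectation. Each pooled support coordinate and each anchor coordinate is measured $O(np/k)$ times. This proves part 3. ∎

## B Proof of Theorem 4.1

Let $a^*$ be the least number with $\sum_{v_i^2\le a^*}v_i^2\ge1/2$. Then $a^*\ge1/(2k)$ and $\sum_{v_i^2\ge a^*}v_i^2>1/2$.

**Step 1.** Group the coordinates with $v_i^2\ge a^*$ according to $a_j\le v_i^2<2a_j$. Since $\sum_j2^{-j/2}<4$, some group $j$ has squared mass at least $2^{-j/2}/8$. It has at least $2^{-j/2}/(16a_j)$ members, and $a_j>a^*/2$. Its pool misses all of them with probability at most $e^{-4}$. A pooled member survives with probability at least $15/16$.

Since $d\ge\delta\log_2p$, a union bound shows that every survivor at every scale $j$ has $v_i^2>a_j/4$, with probability $1-o(1)$. So, with probability at least $0.9$, Step 1 establishes
$$\langle w,v\rangle^2\ge a\ge a^*/8,\qquad\|w\|_0\le Cka. \tag{2}$$
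Its expected cost is at most $C\sum_jpk\theta^{-2}2^{-j/2}\le Cpk/\theta^2$.

**Step 2.** Assume (2). In one iteration, each of the following events has probability at least $7/8$:
$$\|v_B\|^2\ge\phi/4,\qquad\|\widehat\mu-\mu_B\|^2\le\phi\theta^2a/8,\qquad\|\widehat\mu\|_0\le16\phi k.$$
The first is certain if $\phi=1$. Otherwise, Chebyshev's inequality for the coordinates with $v_i^2\le a^*$ bounds its failure probability by $8a^*/\phi\le1/8$. The other two follow from Lemma 3.1 and Markov's inequality.

On these events, $\|\widehat\mu-\mu_B\|^2\le\|\mu_B\|^2/2$. The vector $\mu_B$ is parallel to $v_B$, and $w'$ is supported in $B$. Hence
$$\langle w',v\rangle^2\ge\|v_B\|^2/2\ge\phi/8\ge4a.$$

Say that the check of $w'$ *errs* if its average differs from $\theta\langle w',v\rangle^2$ by more than $\theta a$. This has probability at most $8k/p$. Absent an error, a candidate with $\langle w',v\rangle^2\ge4a$ is accepted, and every acceptance preserves (2).

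The expected number of iterations until termination or the first error is therefore $O(\log k)$. An error occurs with probability $O(p^{-\delta}\log k)=o(1)$. By Lemma 3.1, each such iteration has conditional expected cost $O(pk/\theta^2)$. This includes the check, which costs $O(p/(\theta^2a))$.

**Step 3.** Now $\|\mu\|^2\ge\theta^2/32$ and $\|w\|_0\le Ck$. By Lemma 3.1, $\|\widehat\mu-\mu\|^2\le\varepsilon^2\|\mu\|^2$ with probability at least $0.95$, which implies (1). The expected cost is $O(pk/(\theta^2\varepsilon^2))$.

For large $C$, Markov's inequality shows that the limit $q$ is reached before any of these failures with probability at most $0.05$. Each measurement needs $O(1)$ operations. Forming a pool needs $O(p)$ operations, and every call with an anchor makes at least $p$ measurements. This proves (a).

**Part (b).** If $k\le\sqrt p$ and $p\ge p_0(1/2)$, apply (a). Otherwise $\log(ep/k)\le C\log m$, and we draw $n=Ck\theta^{-2}\log(ep/k)$ full samples.

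On a fixed $k$-set, the empirical covariance has operator-norm error at most $C(\sqrt{(k+z)/n}+(k+z)/n)$ with probability at least $1-2e^{-z}$ [20, Section 4.7]. By a union bound, this error is at most $\theta/4$ on all $k$-sets with probability at least $0.9$. The $k$-sparse unit vector $w$ of largest empirical variance then has $\langle w,v\rangle^2\ge1/2$. Finish with Step 3, whose analysis holds for every $k$. ∎

## C Proof of Theorem 4.2

Let $f_u(z)=\mathbb E\exp(g\langle u,z\rangle-g^2\|u\|^2/2)$ be the density of $gu+\xi$ with respect to $N(0,I)$. Its marginal on a set $A$ is $f_{u_A}$. Norms of functions are taken under $N(0,I)$. The following lemma is also used in Appendix D.

**Lemma C.1.** *Let $u_1,u_2,u_3$ have disjoint supports and squared norms $b_1,b_2,b_3$ with sum at most $1/2$. The $\chi^2$ divergence between $f_{u_1+u_2+u_3}$ and $f_{u_1}f_{u_3}$, in either direction, is at most $C(b_1+b_2)(b_2+b_3)$.*

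*Proof.* Both densities are at least $e^{-1/4}$ by Jensen's inequality, so it suffices to bound their squared $L^2$ distance.

We have $\langle f_u,f_{u'}\rangle=\Gamma(\langle u,u'\rangle)$, where $\Gamma(z)=\sum_n(\mathbb Eg^n)^2z^n/n!$. This function is $(1-z^2)^{-1/2}$ or $\cosh z$. In both cases $\Gamma'(0)=0$, and $\Gamma''$ is bounded on $[0,1/2]$. Thus
$$\|f_{u_1+u_2+u_3}-f_{u_1+u_3}\|_2^2=\Gamma(b_1+b_2+b_3)-\Gamma(b_1+b_3)\le Cb_2(b_1+b_2+b_3).$$
Next, expand in Hermite polynomials and use $0\le\mathbb Eg^n\,\mathbb Eg^l\le\mathbb Eg^{n+l}$:
$$\begin{aligned}\|f_{u_1+u_3}-f_{u_1}f_{u_3}\|_2^2&=\sum_{n,l\ge1}(\mathbb Eg^{n+l}-\mathbb Eg^n\,\mathbb Eg^l)^2\frac{b_1^nb_3^l}{n!\,l!}\\&\le\Gamma(b_1+b_3)-\Gamma(b_1)-\Gamma(b_3)+1\le Cb_1b_3.\end{aligned}$$
The triangle inequality completes the proof. ∎

To prove the theorem, put $\gamma^2=16\varepsilon^2/(k-1)$ and
$$v=\sqrt{1-16\varepsilon^2}\,e_1+\gamma\mathbf 1_S,$$
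where $S$ is a uniform $(k-1)$-subset of $\{2,\dots,p\}$. Let $\widehat S$ index the $k-1$ largest values of $|\widehat v_i|$ with $i\ge2$.

If (1) holds, then $\sum_i(|\widehat v_i|-v_i)^2\le2\varepsilon^2$. Pair each element of $S\setminus\widehat S$ with an element of $\widehat S\setminus S$. Each pair contributes at least $\gamma^2/2$ to this sum, so $|S\setminus\widehat S|\le(k-1)/4$. For a learner that succeeds with probability $2/3$, a uniform $i\in S$ therefore lies in $\widehat S$ with probability at least $1/2$.

Now generate the data from $v-\gamma e_i$ instead. Given $S\setminus\{i\}$, the index $i$ is uniform on $p-k+1$ coordinates and independent of the data. Hence $\mathbb P(i\in\widehat S)\le1/4$ and $\mathbb EN_i\le2q/p$.

By Lemma C.1 with $u_1=0$, a round containing $i$ contributes at most $C\theta^2\gamma^2$ to the Kullback–Leibler divergence of this second experiment from the first. Other rounds contribute nothing. The chain rule and Pinsker's inequality give $1/8\le C\theta^2\gamma^2q/p$. ∎

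## D Proof of Theorem 4.3

Put $\rho=\theta/k$ and $\alpha=k/p$. We may assume $q=c_0\log m/(\alpha\rho^2)$. For $|S|\le k$, let $\mathbb P_S$ be the law of the experiment when $X=\sqrt\rho\,g\mathbf 1_S+\xi$. Its likelihood ratio with respect to $\mathbb P_\emptyset$ is the process
$$L_S=\prod_tf_{\sqrt\rho\,\mathbf 1_{S\cap A_t}}(X^t).$$

Lemma D.2 below supplies an absolute constant $C_*$. We set $\beta=1/(40(1+C_*))$, then choose $c_0$ small, and finally choose $m_0$ large. Constants written $C$ do not depend on $\beta$ or $c_0$. The notation $o(\cdot)$ refers to $m\to\infty$.

### D.1 Choosing the Scale

For each power of two $r\in[m^{1/50},m^{1/25}]$, define
$$x=\lceil k/r\rceil,\qquad T=\frac1{\rho^2x},\qquad\Phi=\frac{\beta x}{\alpha},\qquad\Psi=\sum_i\min\{1,N_i/T\}^2 .$$
Summing two geometric series gives
$$\sum_r\frac\Psi\Phi=\frac\alpha\beta\sum_i\sum_r\min\{1/x,(\rho^2N_i)^2x\}\le\frac{C\alpha\rho^2q}{\beta}=\frac{Cc_0\log m}{\beta}.$$
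There are at least $(\log m)/50$ values of $r$. For small $c_0$, one of them therefore has $\mathbb P(\Psi>\Phi)\le\beta$ under the prior of the theorem. Fix this $r$, and set
$$K=r^{1/5},\qquad\eta=\beta\Phi/q,\qquad W_0=8x/\eta.$$
For large $m$ we have $\eta\le1$, and
$$k\ge r^{25},\quad\alpha\le r^{-25},\quad k\le rx\le2k,\quad x\ge\sqrt k,\quad\Phi\ge\beta p/r\ge rk.$$
Also $\rho^2W_0\le400c_0\beta^{-2}\log r$. We take $c_0$ small enough that
$$e^{C\rho^2W_0}\le r^{1/5} \tag{3}$$
for each constant $C$ that occurs below.

### D.2 Flagging Coordinates

We add some bookkeeping that the learner does not see. After $A_t$ is chosen and before it is measured, visit its unflagged members in order. For each member $i$, toss a coin with heads probability $\eta$. *Flag* $i$ if the coin shows heads, or if the coming measurement would make $N_i>T$. After the last round, flag the $rk$ coordinates with largest $|\widehat v_i|$, one at a time.

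*Abort* the experiment as soon as a chosen set would make $\Psi>\Phi$, or a toss makes the number of heads exceed $\Phi$. Nothing is flagged in the aborting step. The expected number of heads is at most $\beta\Phi$, so an abort has probability at most $2\beta$ under the prior of the theorem.

Let $H$ be the flagged set. Under every law, we now have $\Psi\le\Phi$ and $|H|\le3\Phi$. For a set $S$, define three quantities.

- $\tau_S$ is the moment when the $x$th member of $S$ is flagged, or the end of the experiment if this never happens.
- $R(S)$ is $S\cap H$ at time $\tau_S$. Note that $\tau_{R(S)}=\tau_S$.
- $W(S)$ is the number of measurements of members of $S$ made before $\tau_S$ while those members were unflagged.

Each measurement counted by $W(S)$ follows a tail, and members of $S$ receive at most $x$ heads by time $\tau_S$. A Chernoff bound gives
$$\mathbb P_S(W(S)>W_0)\le e^{-x}. \tag{4}$$

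Suppose there is no abort and $|R(S)|<x$. Unflagged coordinates have $\widehat v_i^2\le1/(rk)$, so
$$|\langle\widehat v,v\rangle|\le\sqrt{x/k}+1/\sqrt r\le3/\sqrt r.$$
It therefore suffices to prove
$$\mathbb P(|R(S)|=x)\le2\beta C_*+o(1). \tag{5}$$

### D.3 Removing One Coordinate

Consider a round with $i\in A_t\setminus S$. Put $s=|S\cap A_t|$ and $y=\sqrt\rho\sum_{j\in S\cap A_t}X_j$. Under $\mathbb P_S$, the variable $y$ is sub-Gaussian with variance proxy $2\rho s$.

The posterior law $\nu_{y,s}$ of $g$ has density proportional to $e^{yg-\rho sg^2/2}$ with respect to the prior. Its mean $\psi_s(y)$ is $y/(1+\rho s)$ or $\tanh y$, so $\psi_s$ is odd and $1$-Lipschitz. This round multiplies $L_{S\cup\{i\}}/L_S$ by $h_{y,s}(X_i)$, where
$$h_{y,s}(z)=\int e^{\sqrt\rho gz-\rho g^2/2}\,\nu_{y,s}(dg).$$

Gaussian hypercontractivity [21] states that $\|\sum_n c_nH_n\|_8^2\le\sum_n7^nc_n^2$ for the orthonormal Hermite polynomials $H_n$. It gives $\|e^{bz-b^2/2}-1-bz\|_8\le5b^2e^{4b^2}$. The law $\nu_{y,s}$ is either supported on $\pm1$ or Gaussian with variance at most one. Integrating against it yields
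$$\|h_{y,s}(z)-1-\sqrt\rho\,\psi_s(y)z\|_8\le C\rho k^{1/4}\qquad\text{for }|y|\le k^{1/8}. \tag{6}$$

Let $\bar y$ be $y$ clipped to $[-k^{1/8},k^{1/8}]$. For $i\notin S$, define a process $\ell_i(S)$ that starts at $1$. It is multiplied by $h_{\bar y,s}(X_i)$ whenever $i$ is measured while unflagged, and it is frozen once it exceeds $K$. Define
$$F(S)=\sum_{i\in H\setminus S}\min\{\ell_i(S),K\}\quad\text{at time }\tau_S.$$

**Lemma D.1.** *If $S$ is a uniform $(k-1)$-set and the data follow $\mathbb P_S$, then $\mathbb P(F(S)>C_*\Phi)\le3e^{-x}$.*

We first deduce (5) from this lemma. Let $|S|=k$. Call $i\in S$ *exceptional* if, by time $\tau_S$, the process $\ell_i=\ell_i(S\setminus\{i\})$ has used a value $\bar y\ne y$ or has exceeded $K$.

The process has at most $T\le k^2/\theta^2$ updates. The probability of clipping is thus at most $2Te^{-k^{1/4}/(4\theta)}\le1/k$.

By (6), $\|h_{\bar y,s}\|_8^8\le1+C(\rho y^2+\rho^2\sqrt k)$. Hence
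$$\ell_i^8\exp\Big(-C\rho^2\sum_t(|S\cap A_t|+\sqrt k)\Big)$$
is a supermartingale under $\mathbb P_{S\setminus\{i\}}$, where the sum runs over the updates of $\ell_i$. Before $\tau_S$, and while the count in $W(S)$ is at most $W_0$, that sum is at most $W_0+xT+T\sqrt k\le W_0+2/\rho^2$.

If $\ell_i$ first exceeds $K$ without any clipping, it equals $L_S/L_{S\setminus\{i\}}$ at that moment. Changing measure there and using (3), we get
$$\mathbb P_S(i\text{ is exceptional},\ W(S)\le W_0)\le1/k+K^{-7}e^{C(\rho^2W_0+2)}\le Cr^{-6/5}.$$
So the expected number of exceptional coordinates on $\{W(S)\le W_0\}$ is $o(x)$.

If $i\in R(S)$ is not exceptional, then $L_S/L_{S\setminus\{i\}}=\ell_i\le K$ when $i$ is flagged. Change measure at that moment, sum over pairs $(S,i)$, and use $\tau_S\le\tau_{S\setminus\{i\}}$. The expected number of such coordinates is at most
$$\frac{k}{p-k+1}\,\mathbb EF(S')\le2\alpha\big(C_*\Phi+9K\Phi e^{-x}\big)=(2\beta C_*+o(1))\,x.$$
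Here $S'$ and the data are as in Lemma D.1, and we used $F\le3K\Phi$. Markov's inequality and (4) now give (5).

### D.4 Proof of Lemma D.1

Fix $R$ with $|R|\le x$, and sets $S_1,\dots,S_r\supseteq R$ of size $k-1$. Let $O_j$ consist of the elements of $S_j\setminus R$ that belong to another $S_l$. Put
$$U_j=S_j\setminus(R\cup O_j),\qquad\Omega=\sum_j|O_j|.$$
The sets $R,U_1,\dots,U_r$ are disjoint. So $L_R\prod_jL_{U_j}$ is the likelihood ratio of a law $\mathbb Q$ in which each of these blocks has its own independent copy of $g$ in every sample.

Let $\mathcal E$ be the event that, for every $j$,
$$R(S_j)=R,\qquad W(S_j)\le W_0,\qquad F(S_j)>C_*\Phi.$$
This event is determined at time $\tau_R$. Section D.5 proves the following bound.

**Lemma D.2.** *There is an absolute constant $C_*$ such that, for large $m$, $\mathbb Q(\mathcal E)\le r^{-9rx}$ whenever $\Omega\le rx$.*

**Truncation.** Call $S$ *good* if $W(S)\le W_0$ and, at time $\tau_S$ and with $R=R(S)$,
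$$L_S\le r^{4x+2|O|}\,L_R\,L_{S\setminus(R\cup O)}\qquad\text{for all }O\subseteq S\setminus R. \tag{7}$$
Fix disjoint $R,O\subseteq S$ with $|R|\le x$. By Lemma C.1,
$$\frac{L_S}{L_RL_{S\setminus(R\cup O)}}\exp\Big(-C\rho^2(x+|O|)\sum_t|(S\setminus R)\cap A_t|\Big)$$
is a supermartingale under $\mathbb P_S$. On the event $\{R(S)=R,\ W(S)\le W_0\}$, the sum up to $\tau_S$ is at most $W_0$. By (3) and Markov's inequality, this event occurs together with a violation of (7) at $O$ with probability at most $r^{-3x-|O|}$.

There are at most $(er)^x$ choices of $R$, and $\sum_Or^{-|O|}\le(1+1/r)^k\le e^x$. Together with (4), this shows that $S$ is good with probability at least $1-2e^{-x}$.

**The $r$th moment.** For $|R|\le x$, define at time $\tau_R$
$$Y_R=\mathbb E_{S\supseteq R}\Big[\frac{L_S}{L_R}\,\mathbf 1\{R(S)=R,\ S\text{ good},\ F(S)>C_*\Phi\}\Big],$$
where the average is over all $(k-1)$-sets containing $R$. Writing $\mathbb E_R$ for expectation under $\mathbb P_R$, we have
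$$\mathbb P(S\text{ good},\,F(S)>C_*\Phi)=\sum_{|R|\le x}\mathbb P(R\subseteq S)\,\mathbb E_RY_R\le(er)^x\max_R(\mathbb E_RY_R^r)^{1/r}. \tag{8}$$

Expand $Y_R^r$ over independent sets $S_1,\dots,S_r\supseteq R$, and apply (7) to $S_j$ with $O=O_j$. This gives
$$\mathbb E_RY_R^r\le\mathbb E_{S_1,\dots,S_r}\big[r^{4rx+2\Omega}\,\mathbb Q(\mathcal E)\big]\le r^{-3rx}\big(1+\mathbb E\,r^{9\Omega}\big).$$
The last step uses Lemma D.2 when $\Omega\le rx$, and $\mathbb Q(\mathcal E)\le1$ otherwise.

Let $D_j$ count the elements of $S_j\setminus R$ that lie in earlier sets, so that $\Omega\le2\sum_jD_j$. Given the earlier sets, $D_j$ is hypergeometric with mean at most $2rk\alpha$. Hence $\mathbb Ez^{D_j}\le e^{2rk\alpha z}$ for $z\ge1$, and
$$\mathbb E\,r^{9\Omega}\le\exp(2r^{20}k\alpha)\le e^k.$$
Thus $\mathbb E_RY_R^r\le r^{-2rx}$, and (8) is at most $e^{-x}$. ∎

### D.5 Proof of Lemma D.2

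Stop the experiment at $\tau_R$. Let $U=\bigcup_jS_j$ and $J=\{j:|O_j|\le2x\}$, so that $|J|\ge r/2$. For $i\notin U$, define
$$M_i=\frac1{|J|}\sum_{j\in J}\ell_i(S_j),\qquad G_i=\min\{M_i,K\}\,\mathbf 1\{i\in H\},$$
with $G_i$ evaluated at the end. On $\mathcal E$ we have $H\cap U=R$, and therefore
$$\sum_{i\notin U}G_i>C_*\Phi. \tag{9}$$
Within each round, reveal the coordinates in $U$ first and the others one at a time.

**A bound for one coordinate.** Call a round *active* for $i$ if $i$ is measured while unflagged and $M_i$ has not yet exceeded $2$. In such a round, $M_i$ changes by
$$\sum_{j\in J}\omega_j\big(h_{\bar y_j,s_j}(X_i)-1\big).$$
Here $y_j,s_j$ are the values of $y,s$ for $S_j$. The weight $\omega_j$ is $\ell_i(S_j)/|J|$, or zero if that process is frozen. The weights are known before the round, and they satisfy $\omega_j\le2K/r$ and $\sum_j\omega_j\le2$. Put
$$Z_t=\sqrt\rho\sum_{j\in J}\omega_j\psi_{s_j}(\bar y_j),\qquad V_i=\sum_{t\text{ active}}(Z_t^2+\rho^2\sqrt k),\qquad B_i=\mathbf 1\{i\in H\}+\min\{1,V_i\}^2.$$

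Consider *any* law under which each measurement of $i$ is $N(0,1)$ given everything revealed before it. We claim that
$$\mathbb EG_i\le C\,\mathbb EB_i. \tag{10}$$
Under such a law, $M_i$ is a nonnegative martingale. By (6), the squared conditional $L^4$ norm of an active increment is at most $C(Z_t^2+\rho^2\sqrt k)$.

Stop $M_i$ when it exceeds $2$, or just before an increment that would take $V_i$ above $1$. Call the stopped value $M'$. Rosenthal's inequality for martingale differences [22, Theorem 2.12] states that
$$\mathbb E\Big(\sum_t d_t\Big)^4\le C\,\mathbb E\Big(\sum_t\mathbb E[d_t^2\mid\text{past}]\Big)^2+C\sum_t\mathbb Ed_t^4.$$
It gives $\mathbb E(M'-1)^4\le C\,\mathbb E\min\{1,V_i\}^2$.

If neither stopping condition occurs, then $G_i\le2\cdot\mathbf 1\{i\in H\}$. On the complementary event, optional stopping lets us replace the final value of $M_i$ by $M'$ in expectation. Since $z\le2(z-1)^4$ for $z\ge2$,
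$$\mathbb EG_i\le2\,\mathbb P(i\in H)+2\,\mathbb P(V_i>1)+2\,\mathbb E(M'-1)^4.$$
This proves (10).

**Bounding $V_i$ under $\mathbb Q$.** Write $y_j=y_j'+y_j''$, where $y_j'$ sums over $U_j\cap A_t$ and $y_j''$ sums over $(R\cup O_j)\cap A_t$. The map $y\mapsto\psi_s(\bar y)$ is odd and $1$-Lipschitz. Replacing each $y_j$ by $y_j'$ therefore changes $Z_t$ by at most $\sqrt\rho\sum_j\omega_j|y_j''|$, a variable with sub-Gaussian norm at most $C\rho\sqrt x$.

After this replacement, the summands of $Z_t$ are independent and symmetric given the earlier rounds. Their squared sub-Gaussian norms add, up to a constant [20, Proposition 2.6.1]. Consequently, conditionally on the earlier rounds,
$$\mathbb Ee^{Z_t^2/\sigma_t^2}\le2,\qquad\text{where }\ \sigma_t^2=C\rho^2\Big(x+\sum_j\omega_j^2|U_j\cap A_t|\Big)\le\bar\sigma^2:=5C\rho^2Kx.$$
By Jensen's inequality, $\exp(\sum_t(Z_t^2-\sigma_t^2)/\bar\sigma^2)$ is a supermartingale, where the sum is over active rounds.

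Put $\zeta=10rx\log r$, and call $i$ *noisy* if $\sum_tZ_t^2>\sum_t\sigma_t^2+\bar\sigma^2\zeta$. Each $i$ is noisy with probability at most $e^{-\zeta}$. More than $\Phi$ coordinates are noisy with probability at most $(r/\beta)e^{-\zeta}$.

Let $\mathcal E'$ be the part of $\mathcal E$ on which at most $\Phi$ coordinates are noisy. On $\mathcal E$ we have $\sum_t|U_j\cap A_t|\le W_0$ for every $j$. There are at most $\min\{N_i,T\}$ active rounds for $i$. So a coordinate that is not noisy satisfies
$$\begin{aligned}V_i&\le C\min\{1,N_i/T\}+C\rho^2W_0K^2/r+\bar\sigma^2\zeta+\sqrt k/x\\&\le C\min\{1,N_i/T\}+Cr^{-3/5}\log r.\end{aligned}$$
Recall that $\Psi\le\Phi$ and $|H|\le3\Phi$. Also $pr^{-6/5}\log^2r=o(\Phi)$. Hence
$$\sum_{i\notin U}B_i\le C\Phi\qquad\text{on }\mathcal E'. \tag{11}$$

**Summing over coordinates.** Assume $\mathbb Q(\mathcal E')>0$, and let $\mathbb Q'=\mathbb Q(\cdot\mid\mathcal E')$. The chain rule splits
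$$\Delta=\mathrm{KL}(\mathbb Q'\|\mathbb Q)=\log(1/\mathbb Q(\mathcal E'))$$
into nonnegative contributions from the successive steps of the experiment. Let $\Delta_i$ be the total contribution of the measurements of $i\notin U$, so that $\sum_i\Delta_i\le\Delta$.

Let $\mathbb Q^{(i)}$ draw each measurement of $i$ from $N(0,1)$, and use the conditional laws of $\mathbb Q'$ at all other steps. Where these are undefined, use those of $\mathbb Q$. Then $\mathrm{KL}(\mathbb Q'\|\mathbb Q^{(i)})=\Delta_i$, and (10) holds under $\mathbb Q^{(i)}$.

For any two laws $P,P'$ and any function $0\le\varphi\le b$,
$$\mathbb E_P\varphi\le2\,\mathbb E_{P'}\varphi+2b\int(\sqrt{dP}-\sqrt{dP'})^2.$$
The integral is at most the Kullback–Leibler divergence in either direction. Apply this inequality to $G_i\le K$, then use (10), and then apply it in the reverse direction to $B_i\le2$. We obtain
$$\mathbb E_{\mathbb Q'}G_i\le C\,\mathbb E_{\mathbb Q'}B_i+CK\Delta_i.$$

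Summing over $i$ and using (9) and (11) gives $C_*\Phi\le C_1\Phi+CK\Delta$. The constant $C_1$ is absolute and does not depend on $C_*$ or $\beta$. Choose $C_*=C_1+1$. Then, for large $m$,
$$\Delta\ge\frac{\Phi}{CK}\ge\frac{\beta kr^{23}}{C}\ge\zeta.$$
It follows that $\mathbb Q(\mathcal E)\le(1+r/\beta)e^{-\zeta}\le r^{-9rx}$. This proves Lemma D.2 and completes the proof of Theorem 4.3. ∎
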